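\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\U}{\mathcal U}
\newcommand{\T}{\mathcal T}
\newcommand{\Po}{\mathcal P}
\newcommand{\uf}{\underline f}
\newcommand{\us}{\underline\sigma}
\newcommand{\tp}{^{\mathsf T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\title{\bf Max-plus expansions of probabilistic schemes for nonlinear stochastic control problems with nondegenerate noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For switched linear quadratic problems, and under a monotonicity hypothesis, Akian and Fodjo (2016) expanded the solution of a probabilistic time discretization of the Hamilton-Jacobi-Bellman equation as a supremum of concave quadratic forms. We remove the linear quadratic structure. Assume that the coefficients of the scheme are bounded together with two derivatives in the state, that the noise is uniformly nondegenerate, and that the leading weight of the scheme has a sufficiently small negative part. Then an exact expansion holds for every bounded measurable final reward, and the volatility may depend on the state and on the controls. Near the horizon $T$, the curvature of the forms is $O(1/(T-t))$, uniformly in the small time step $h$, and this order is optimal. When the weights are nonnegative, we deduce that a max-plus algorithm with slightly more than $h^{-d/2}$ forms per step has a vanishing error with respect to the scheme. We also give a linear quadratic problem with an unbounded control on which the scheme diverges everywhere.
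\end{abstract}

\section{Introduction}\label{sec-int}

We study the control of a diffusion on $\R^d$ up to a horizon $T$. An action is a pair $a=(m,u)\in\A:=\M\times\U$, where $\M$ is a finite set of modes and $\U\subset\R^p$. Under a progressively measurable action process $(a_s)$, the state follows
\[ d\xi_s=f^{a_s}(\xi_s)\,ds+\sigma^{a_s}(\xi_s)\,dW_s , \]
with $W$ a $d$-dimensional Brownian motion. Given running rewards $\ell^a$, discount rates $\delta^a\ge0$ and a final reward $\psi$, the value function is
\[ v(t,x)=\sup\E\Big[\int_t^Te^{-\int_t^s\delta^{a_r}(\xi_r)dr}\ell^{a_s}(\xi_s)\,ds+e^{-\int_t^T\delta^{a_r}(\xi_r)dr}\psi(\xi_T)\;\Big|\;\xi_t=x\Big]. \]
The associated Hamilton-Jacobi-Bellman equation reads
\begin{equation}\label{HJB}
-\partial_tv-\sup_{a\in\A}\Big\{\tfrac12\tr\big(\sigma^a(\sigma^a)\tp D^2v\big)+f^a\cdot Dv-\delta^av+\ell^a\Big\}=0,\qquad v(T,\cdot)=\psi .
\end{equation}

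Fahim, Touzi and Warin~\cite{FTW} discretize~\eqref{HJB} in time by taking weighted expectations along an uncontrolled diffusion. Their analysis rests on monotonicity, which restricts the range of the diffusion matrices.

McEneaney, Kaise and Han~\cite{MKH} use max-plus distributivity to write the discretized value of a switched linear quadratic problem as a supremum of quadratic forms; see also~\cite{KM}. Akian and Fodjo~\cite{AF16} obtained such an expansion for the solution $v^h$ of a scheme of Fahim-Touzi-Warin type, and based a sampling algorithm on it. Their theorem assumes a constant volatility in each mode, affine drifts, quadratic rewards, monotonicity of the scheme and regularity of $v^h$. They later introduced weights that are monotone under weaker conditions~\cite{AF17,AF18}, and estimated the time discretization error. The error of the max-plus step was left open in these papers.

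Here, we prove an expansion with no linear quadratic structure (Theorem~\ref{th-main}). It requires nondegenerate noise, coefficients that are bounded in $C^2$ uniformly in the action, and a leading weight with a small negative part. If these assumptions hold on $\R^d$, any bounded measurable $\psi$ is allowed and nothing is assumed on $v^h$. If they hold only on an open set, the expansion holds inside that set, given a growth bound on $v^h$. The main point is that the curvature of the forms does not deteriorate as $h\to0$. For nonnegative weights, this yields an error bound for a variant of the algorithm of~\cite{AF16} (Theorem~\ref{th-algo}). Theorem~\ref{th-div} shows that the scheme may diverge when the drift is unbounded in the action, even for a linear quadratic problem.

Suprema of paraboloids of given curvature are semiconvex functions, a fact on which the method of Fleming and McEneaney~\cite{FM} is built. The semiconvexity of $v$ is classical in our setting, but it does not pass to a uniform approximation such as $v^h$. We obtain it from a Schauder estimate for the scheme itself. The proof uses the Evans-Krylov theorem and the iteration of Caffarelli~\cite{Caf}, stopped at the scale $\sqrt h$ in the manner of Avellaneda and Lin~\cite{AL}. The closest discrete estimates that we know are those of Holtby~\cite{Hol} and Krylov~\cite{Kry13} for elliptic finite differences, and the asymptotic $C^{1,\gamma}$ estimate of Blanc, Parviainen and Rossi~\cite{BPR} for dynamic programming equations. These concern monotone operators.

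\section{The scheme of Fahim, Touzi and Warin}\label{sec-ftw}

Fix $h\in(0,1]$ with $T/h$ an integer, and put $\T_h=\{0,h,\dots,T-h\}$. Throughout, $\zeta$ is a standard Gaussian vector with density $\gamma$, and all functions are Borel. We consider the recursions
\begin{equation}\label{scheme}
v^h(T,\cdot)=\psi,\qquad v^h(t,\cdot)=T_hv^h(t+h,\cdot),\qquad T_h=\sup_{a\in\A}T_h^a,
\end{equation}
where
\begin{align*}
T_h^a\phi(x)&=h\ell^a(x)+\E\big[\phi\big(x+h\uf^a(x)+\sqrt h\,\us^a(x)\zeta\big)P_h^a(x,\zeta)\big],\\
P_h^a(x,\zeta)&=\Pi^a(x,\zeta)+\sqrt h\,b^a(x)\cdot\zeta-h\delta^a(x).
\end{align*}
The maps $\uf^a,\us^a$ are the coefficients of the simulated diffusion, and $f^a=\uf^a+\us^ab^a$. The \emph{leading weight} $\Pi^a(x,\cdot)$ is an even polynomial of degree at most $k$ such that
\[ \E[\Pi^a]=1,\qquad \us^a\,\E[\Pi^a\zeta\zeta\tp]\,(\us^a)\tp=\sigma^a(\sigma^a)\tp . \]
By the \emph{coefficients of the scheme} we mean the functions $\ell^a,\delta^a,b^a,\uf^a,\us^a,(\us^a)^{-1}$ of $x$, together with the coefficients of the polynomial $\Pi^a(x,\cdot)$.

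In~\cite{FTW}, $\uf^a$ and $\us^a$ do not depend on $a$, and in~\cite{AF16} they depend only on $m$. In both cases
\begin{equation}\label{ftw}
\Pi^a=1+\tfrac12(\zeta\tp\Sigma^a\zeta-\tr\Sigma^a),\quad\text{where}\quad \sigma^a(\sigma^a)\tp=\us^a(I+\Sigma^a)(\us^a)\tp .
\end{equation}
The critical constraint of these papers, $\Sigma^a\ge0$ and $\tr\Sigma^a\le2$, says exactly that $\Pi^a\ge0$. It does not imply $P_h^a\ge0$. The higher degree weights of~\cite{AF17}, which handle arbitrary ellipticity ratios, are also of the above form. When $P_h^a\ge0$, the scheme is the dynamic programming equation of a Markov chain, as observed by Tan~\cite{Tan}.

Where $\us^a(x)$ is invertible, a change of variables gives
\begin{equation}\label{kernel}
T_h^a\phi(x)=h\ell^a(x)+\int\phi(x+\sqrt h\,y)\,\pi^a_{h,x}(y)\,dy,
\end{equation}
with
\[ \pi^a_{h,x}(y)=|\det\us^a(x)|^{-1}\,\big(\gamma P_h^a(x,\cdot)\big)\big(\us^a(x)^{-1}(y-\sqrt h\,\uf^a(x))\big). \]
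This formula also defines $\pi^a_{0,x}$, which is even and has integral $1$. If $l$ is affine with slope $p$, then
\begin{equation}\label{affine}
T_h^al=l+h(\ell^a+f^a\cdot p-\delta^al)-h^2\delta^a\uf^a\cdot p .
\end{equation}
More generally, if $q$ has degree at most $2$, then $(T_h^aq-q)/h-\ell^a$ is a linear combination of $q,Dq,D^2q$ whose coefficients are polynomials in $h$ and in the coefficients of the scheme. This follows by expanding $q$ and using that $\Pi^a$ is even.

\section{The expansion of Akian and Fodjo}\label{sec-af}

An operator $G$ is additively $c$-subhomogeneous if $G(\phi+K)\le G(\phi)+cK$ for all constants $K>0$. In our notation, the result to be improved is the following.

\begin{theorem}[{\cite[Theorem 2]{AF16}}]\label{th-af}
Suppose that in each mode $\delta$ and $\sigma$ are constant, $f$ is affine and $\ell$ is concave quadratic in $(x,u)$, and that $\psi$ is a finite maximum of concave quadratic forms. Use the weights~\eqref{ftw} with $\us^m=\epsilon\sigma^m$, $0<\epsilon\le1$, and $\uf^m$ affine. Put $\chi(x)=1+|x|^2$. Suppose that the operators $\phi\mapsto\chi^{-1}\sup_uT_h^{m,u}(\chi\phi)$ are monotone and additively $(1+Ch)$-subhomogeneous, and that $v^h/\chi$ is bounded and Lipschitz in $x$. Then $v^h(t,\cdot)$ is a supremum of concave quadratic forms, indexed by
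\[ Z_t=\M\times\{\bar z:\R^d\to Z_{t+h}\text{ measurable}\}. \]
\end{theorem}

The proof distributes the scheme over the supremum, and uses that a random quadratic form is sent to a quadratic form. This invariance is lost for nonlinear data.

The hypotheses also exclude the usual continuum control of linear quadratic theory. Let $\U=\R^p$, let $\ell$ be strictly concave in $u$, and let $f$ depend on $u$. For a suitable bounded $\phi$, the map $\lambda\mapsto\sup_uT_h^{m,u}(\lambda\phi)(x)$ is then a polynomial of degree exactly two. Monotonicity and subhomogeneity would make it Lipschitz.

\section{Combining max-plus expansions and Schauder estimates}\label{sec-main}

Let $O\subset\R^d$ be a nonempty open set. We use the following assumptions.
\begin{itemize}
\item[(A)] The coefficients of the scheme are $C^2$ on $O$. They are bounded there by $L$, as are their first and second derivatives, for all $a\in\A$.
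\item[(B)] $\E[\Pi^a(x,\zeta)^-]\le\nu$ for all $a\in\A$ and $x\in O$, where $r^-=\max(-r,0)$.
\end{itemize}
With the convention $\dist(x,\emptyset)=\infty$, put
\[ O_h=\{x:\dist(x,O^c)\ge\sqrt h\},\qquad \rho(t,x)=\max\big\{\sqrt h,\ \min\big(1,\sqrt{T-t},\dist(x,O^c)\big)\big\}. \]
To a function $\phi$, an action $a$, a point $x\in O$ and a number $c>0$ we attach the concave quadratic form
\[ g^{a,x}_c[\phi](y)=T_h^a\phi(x)+D(T_h^a\phi)(x)\cdot(y-x)-\frac c2|y-x|^2 . \]
Its coefficients require no derivative of $\phi$. Indeed, differentiating the kernel in~\eqref{kernel} shows that, apart from the contribution of $\ell^a$, they are expectations of $\phi$ at the end of one Euler step against polynomial weights.

\begin{theorem}\label{th-main}
There exist $\nu_0,C_*>0$, depending only on $d,k,L$, such that the following holds under (A) and (B) with $\nu\le\nu_0$.
\begin{enumerate}
\item[(i)] Let $v^h$ solve~\eqref{scheme}, and let $\Lambda\ge1$ satisfy $|v^h(t,y)|\le\Lambda(1+\dist(y,O)^2)$ for all $t,y$. For $t\in\T_h$ and $(a,x)\in\A\times O_h$, put
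\[ g_t(\cdot\,;a,x)=g^{a,x}_c[v^h(t+h,\cdot)],\qquad c=C_*\Lambda/\rho(t,x)^2 . \]
These forms lie below $v^h(t,\cdot)$ on all of $\R^d$, and
\[ v^h(t,y)=\sup_{(a,x)\in\A\times O_h}g_t(y;a,x)\qquad\text{for all }y\in O_h . \]
\item[(ii)] Let $O=\R^d$ and let $\psi$ be bounded and measurable. For $h\le h_0(d,k,L,T)$, one can take $\Lambda=2(1+\|\psi\|_\infty+LT)$. Thus $v^h(t,\cdot)$ is, on $\R^d$, a supremum of quadratic forms with the common Hessian $-C_*\Lambda I/\min(1,T-t)$, which does not depend on $h$.
\end{enumerate}
\end{theorem}

Under the critical constraint, (B) holds with $\nu=0$, whatever the drift. This includes the weights $1+\sqrt h\,b^a\cdot\zeta$, which change sign when $b^a\neq0$. The weights~\eqref{ftw} with $\Sigma^a\ge0$ and $\tr\Sigma^a\le2+2\nu_0$ are covered too. The constants come from a compactness argument and are not explicit. For comparison, differentiating~\eqref{kernel} twice gives only the curvature $C\Lambda/h$.

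The theorem rests on the next two results. We denote by $\Po$ the space of polynomials $q(t,x)=\beta t+q_0(x)$ with $\deg q_0\le2$, and by $\|q\|$ the largest modulus of a coefficient of $q$. For $z=(t,x)$ and $z'=(t',x')$ with $t'\ge t$, put
\[ \Delta(z,z')=(h+t'-t+|x'-x|^2)^{1/2}. \]
For $0<\alpha<1$, (A) implies the following condition.
\begin{itemize}
\item[(A$_\alpha$)] The coefficients of the scheme are bounded by $L$ on $O$, and are $\alpha$-H\"older with constant $L$ on each ball of diameter at most $1$ contained in $O$.
\end{itemize}
Unless stated otherwise, $C$ denotes constants depending only on $d,k,L,\alpha$.

\begin{theorem}\label{th-reg}
There is $\bar\alpha=\bar\alpha(d,k,L)\in(0,1)$ such that, for each $\alpha\in(0,\bar\alpha)$, there is $\nu_0=\nu_0(d,k,L,\alpha)>0$ with the following property. Assume (A$_\alpha$), and (B) with $\nu\le\nu_0$. Let $\Lambda\ge1$, $t_0\in\T_h$, and let $w:\{t_0,t_0+h,\dots,T\}\times\R^d\to\R$ satisfy
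\begin{align}
|w(t,y)|&\le\Lambda(1+\dist(y,O)^2)&&\text{for all }t,y,\label{growth}\\
|w(t,x)-T_hw(t+h,\cdot)(x)|&\le\Lambda\big(\sqrt h/\rho(t,x)\big)^{2+\alpha}&&\text{for }t<T,\ x\in O.\label{resid}
\end{align}
Then, for each $z=(t,x)$ with $x\in O$, there is $q_z\in\Po$ such that
\begin{gather}
|q_z(z)|+\rho|Dq_z(z)|+\rho^2|D^2q_z|+\rho^2|\partial_tq_z|\le C\Lambda,\label{coef}\\
|w(z')-q_z(z')|\le C\Lambda\min\{(\Delta/\rho)^2,(\Delta/\rho)^{2+\alpha}\}\label{taylor}
\end{gather}
for all $z'=(t',x')$ with $t'\ge t$, where $\rho=\rho(z)$ and $\Delta=\Delta(z,z')$.
\end{theorem}

\begin{lemma}\label{lem-minor}
In the setting of Theorem~\ref{th-reg}, assume also (A). Let $t<T$, put $\phi=w(t+h,\cdot)$, and suppose that $w(t,\cdot)=T_h\phi$ on $O$. There is $C_*=C_*(d,k,L,\alpha)$ such that, for $a\in\A$, $x\in O_h$ and $\rho=\rho(t,x)$, the form $g=g^{a,x}_{C_*\Lambda/\rho^2}[\phi]$ satisfies $g\le w(t,\cdot)$ on $\R^d$. Moreover, for $|y-x|\le\rho/2$,
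\begin{equation}\label{gap}
T_h\phi(y)-g(y)\le T_h\phi(x)-T_h^a\phi(x)+C\Lambda\Big[\frac{|y-x|}{\sqrt h}\Big(\frac{\sqrt h}\rho\Big)^{2+\alpha}+\frac{|y-x|^2}{\rho^2}\Big].
\end{equation}
\end{lemma}

We begin the proofs with the kernels. The function $\pi^a_{h,x}(y)$ is smooth in $y$, in $\sqrt h$ and in the values of the coefficients, and these values range over a compact set. It is bounded by $Ce^{-|y|^2/C}$, as are its derivatives of order at most two in these variables. In particular, if $x,x'$ lie in a ball as in (A$_\alpha$), then
\begin{equation}\label{kdiff}
|\pi^a_{h,x'}(y)-\pi^a_{0,x}(y)|\le C(\sqrt h+|x'-x|^\alpha)e^{-|y|^2/C}.
\end{equation}

\begin{lemma}\label{lem-pos}
Assume (A$_\alpha$) and (B). There are $\kappa,\nu_1\in(0,1)$, depending only on $d,k,L$, with the following property. If $h\ge0$ and $\nu+\sqrt h\le\nu_1$, then for $a\in\A$ and $x\in O$ there is a function $\tilde\pi^a_{h,x}\ge0$ which has the same moments of order at most $2$ as $\pi^a_{h,x}$, is at least $\kappa$ on some axis-parallel cube of side $\kappa$, and satisfies
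\[ \int|y|^4\tilde\pi^a_{h,x}\le\frac1\kappa,\qquad\int(1+|y|^4)\,|\pi^a_{h,x}-\tilde\pi^a_{h,x}|\le C(\nu+\sqrt h)^{1/2}. \]
\end{lemma}

\begin{proof}
Write $\pi=\pi^a_{h,x}$. For $\nu_1$ small, $\int\pi=1-h\delta^a(x)\ge1/2$. The Gaussian bounds on $\pi$ and $D\pi$ then give a cube $Q$, of fixed side $\kappa$ and inside a fixed ball, on which $\pi\ge2\kappa$. We have $\int\pi^-=\E[(P^a_h)^-]\le\nu+C\sqrt h$. By the Cauchy-Schwarz inequality, $\int(1+|y|^4)\pi^-\le C(\nu+\sqrt h)^{1/2}$.

Let $\varpi$ be the polynomial of degree at most $2$ such that $\int_Q\varpi q=\int\pi^-q$ for all $q$ of degree at most $2$. Then $|\varpi|\le C(\nu+\sqrt h)^{1/2}$ on $Q$, and this is at most $\kappa$ for $\nu_1$ small. Take $\tilde\pi=\pi^+-\varpi\mathbf 1_Q$, and decrease $\kappa$ to obtain the bound on the fourth moment.
\end{proof}

We call \emph{frozen operator} of step $h$ any operator
\[ S\phi(x)=\sup_a\Big\{hc^a+\int\phi(x+\sqrt h\,y)\mu^a(y)\,dy\Big\}, \]
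where the reals $c^a$ have a finite supremum, and each $\mu^a$ is a centered probability density with $\int|y|^4\mu^a\le1/\kappa$ which is at least $\kappa$ on an axis-parallel cube of side $\kappa$. Such an operator is monotone and commutes with the addition of constants. If $A^a$ is the covariance of $\mu^a$ and $q$ has degree at most $2$, then
\begin{equation}\label{Sq}
Sq=q+hF(D^2q),\qquad F(\Gamma):=\sup_a\{c^a+\tfrac12\tr(A^a\Gamma)\}.
\end{equation}
The eigenvalues of $A^a$ lie in $[\kappa^{d+3}/12,\kappa^{-1/2}]$. So $F$ is convex and uniformly elliptic, with ellipticity constants depending only on $d$ and $\kappa$.

We use the parabolic Evans-Krylov theorem~\cite{Eva,Kry82,Wan} in the following form, where $B_1$ is the open unit ball.

\medskip\noindent(EK) \emph{Let $F$ be convex and uniformly elliptic, with $F(0)=0$. There are $\bar\alpha\in(0,1)$ and $C$, depending only on $d$ and the ellipticity constants, with the following property. Let $w$ be continuous on $[0,1)\times B_1$, with $|w|\le2$, and be a viscosity solution of $-\partial_tw-F(D^2w)=0$ for $t>0$. Then there is $q\in\Po$ with $\|q\|\le C$, $\partial_tq+F(D^2q)=0$ and $|w-q|\le C(t+|x|^2)^{1+\bar\alpha/2}$ on $[0,1)\times B_1$.}

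\medskip
This defines the exponent $\bar\alpha$ of Theorem~\ref{th-reg}, and we fix $\alpha\in(0,\bar\alpha)$. Compactness will come from a discrete version of the reflection coupling of Lindvall and Rogers~\cite{LR}.

\begin{lemma}\label{lem-equi}
Let $S$ be frozen, with $\sup_ac^a=0$. For $\phi$ bounded and $1\le n\le n'$,
\[ |S^n\phi(x)-S^{n'}\phi(x')|\le C\|\phi\|_\infty\,\frac{|x-x'|+\sqrt{(n'-n+1)h}}{\sqrt{nh}} . \]
\end{lemma}

\begin{proof}
By scaling, take $h=1$ and $\|\phi\|_\infty=1$. Then $\phi_n=S^n\phi$ satisfies $|\phi_n|\le1$. Let $e$ be a coordinate vector, let $s\in[\kappa/4,\kappa/2]$, and put $m_n(j)=\sup_x|\phi_n(x+jse)-\phi_n(x)|$.

The cube of $\mu^a$ contains two disjoint boxes $B$ and $B+se$ of volume $\kappa^d/4$. Exchange the part $\kappa\,dy$ of $\mu^a$ between these boxes by translation, and leave the rest in place. This gives a coupling $(Y,Y')$ of $\mu^a$ with itself such that $Y'-Y$ equals $se$ or $-se$, each with probability $\beta=\kappa^{d+1}/4$, and vanishes otherwise. Using the same action at both points, we get
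\[ m_{n+1}(j)\le(1-2\beta)m_n(j)+\beta m_n(j-1)+\beta m_n(j+1)\quad(j\ge1),\qquad m_n(0)=0 . \]
So $m_n(j)$ is at most twice the probability that the corresponding lazy random walk, started at $j$, avoids $0$ up to time $n$. For $J>j$, the walk reaches $J$ before $0$ with probability $j/J$, and its mean exit time from $(0,J)$ is at most $jJ/(2\beta)$. Hence $m_n(j)\le2j/J+jJ/(\beta n)$, which is also true for $1\le J\le j$. The choice $J=\lceil\sqrt n\rceil$ gives $m_n(j)\le Cj/\sqrt n$.

Every length at least $\kappa/4$ has the form $js$, and every smaller one is a difference of two lengths in $[\kappa/4,\kappa/2]$. Summing over the coordinates, we get $|\phi_n(x)-\phi_n(x')|\le K(1+|x-x'|)$ with $K=C/\sqrt n$.

With $r=\sqrt{n'-n+1}$, it follows that $|\phi_n(y)-\phi_n(x)|\le K(2r+|y-x|^2/r)$ for all $y$. Apply $S^{n'-n}$ to these two inequalities, and use~\eqref{Sq} with $|F(\Gamma)|\le C|\Gamma|$. This gives $|\phi_{n'}(x)-\phi_n(x)|\le CKr$.
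\end{proof}

In the next two lemmas, $w$ is defined on $I_h\times\R^d$, where $I_h=\{0,h,2h,\dots\}\cap[0,1]$. Its \emph{residual} is $w(t,x)-Sw(t+h,\cdot)(x)$, defined for $t+h\le1$.

\begin{lemma}\label{lem-step}
There are $\vartheta,\eta\in(0,1/2)$, depending only on $d,\kappa,\alpha$, with the following property. Let $S$ be frozen, with $\sup_ac^a=0$ and $h\le\eta$. Suppose that $|w|\le1+|x|^3$, and that the residual has modulus at most $\eta h$ for $|x|<1/\eta$. Then there is $q\in\Po$ with $\|q\|\le C$, $\partial_tq+F(D^2q)=0$ and
\begin{equation}\label{improve}
|w-q|\le\vartheta^{2+\alpha}(1+|x/\vartheta|^3)\qquad\text{for }t\le\vartheta^2,\ x\in\R^d .
\end{equation}
\end{lemma}

\begin{proof}
Consider any sequence $(h_n,S_n,w_n)$ satisfying the hypotheses with $\eta_n\to0$. It suffices to prove the conclusion for all large $n$ along a subsequence, with $\vartheta$ and $C$ independent of the sequence.

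Let $R\ge1$, and let $n$ be so large that $\eta_n\le1/R$. Let $w_n^R$ have zero residual everywhere and equal $w_n\mathbf 1_{|x|\le R}$ at the last time of $I_{h_n}$. Then $|w_n^R|\le1+R^3$. The function $V=(1+|x|^2)^2$ satisfies $\int V(x+\sqrt h\,y)\mu^a(y)dy\le(1+Ch)V(x)$. For $|x|\ge R$ we have $|w_n-w_n^R|\le2(1+|x|^3)\le4V/R$. For $|x|<R$ we can use the bound on the residual. Backward induction then gives $|w_n-w_n^R|\le CV/R$ everywhere.

Since $R$ is arbitrary, Lemma~\ref{lem-equi}, applied to $w_n^R$, shows that $(w_n)$ is asymptotically equicontinuous on compact subsets of $[0,1)\times\R^d$. Along a subsequence, $w_n$ therefore converges locally uniformly, on the time grids, to a continuous function $w_\infty$ with $|w_\infty|\le1+|x|^3$. We may also assume that $F_n\to F_\infty$ locally uniformly. The limit is convex, has the same ellipticity constants, and vanishes at $0$.

We check that $w_\infty$ is a viscosity solution, following~\cite{BS}. Let $w_\infty-\varphi$ have a strict local maximum at a point $z_0$ of positive time, with $\varphi$ smooth. After modifying $\varphi$ away from $z_0$, we may assume that the maximum is strict and global in a time strip around $z_0$, and that $\varphi$ is a positive multiple of $V$ for large $|x|$. There are grid points $z_n\to z_0$ at which $w_n-\varphi$ is within $h_n^2$ of its supremum over the strip. Monotonicity, Taylor's formula and the bound on the fourth moments give
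\[ 0\le h_n\big(\partial_t\varphi+F_n(D^2\varphi)\big)(z_n)+o(h_n). \]
Thus $\partial_t\varphi+F_\infty(D^2\varphi)\ge0$ at $z_0$. Minima are treated in the same way.

Let $q$ be given by (EK) for $w_\infty$. Let $q_n$ be obtained from $q$ by changing the coefficient of $t$ to $-F_n(D^2q)$. Then $q_n\to q$ and $\|q_n\|\le C$. For $t\le\vartheta^2$, we have
\begin{align*}
|w_n-q_n|&\le C_0\vartheta^{2+\bar\alpha}(1+|x/\vartheta|^3)+o(1)&&\text{uniformly for }|x|<1,\\
|w_n-q_n|&\le C_0|x|^3=C_0\vartheta^3|x/\vartheta|^3&&\text{for }|x|\ge1,
\end{align*}
where $C_0$ depends only on $d$ and $\kappa$. If $\vartheta<1/2$ is chosen with $C_0\vartheta^{\bar\alpha-\alpha}\le1/2$, then~\eqref{improve} holds for large $n$.
\end{proof}

\begin{lemma}\label{lem-frozen}
Let $S$ be frozen, with $h\le1$, and put $\Delta=(h+t+|x|^2)^{1/2}$. Suppose that $|\sup_ac^a|\le K$, that $|w|\le K(1+|x|^2)$, and that the residual has modulus at most $Kh\Delta^\alpha$ for $|x|<1$. Then there is $q\in\Po$ with $\|q\|\le CK$ and $|w-q|\le CK\Delta^{2+\alpha}$ on $I_h\times\R^d$.
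\end{lemma}

\begin{proof}
Multiplying $w$ and the $c^a$ by a constant, assume that $K=\eta^3/4$. Put $r_j=\eta\vartheta^j$ and $h_j=h/r_j^2$. Let $J$ be the first index with $h_J>\eta$, so that $r_J\le C\sqrt h$. For $j\le J$, we construct $q_j\in\Po$ with $\partial_tq_j+F(D^2q_j)=0$, such that
\[ w_j(t,x):=r_j^{-2-\alpha}(w-q_j)(r_j^2t,r_jx) \]
satisfies $|w_j|\le1+|x|^3$ on $I_{h_j}\times\R^d$. For $j=0$, take $q_0=-t\sup_ac^a$.

Let $j<J$. Consider the frozen operator of step $h_j$ with the same densities and with the constants
\[ r_j^{-\alpha}\big(c^a+\partial_tq_j+\tfrac12\tr(A^aD^2q_j)\big), \]
whose supremum is $0$. For this operator and $|x|<1/\eta$, the residual of $w_j$ has modulus at most $Kh_j(h_j+t+|x|^2)^{\alpha/2}\le2Kh_j/\eta\le\eta h_j$. Lemma~\ref{lem-step} gives a polynomial $\hat q$, and
\[ q_{j+1}(t,x)=q_j(t,x)+r_j^{2+\alpha}\hat q(t/r_j^2,x/r_j) \]
has the required properties. Moreover, $\|q_{j+1}-q_j\|\le Cr_j^\alpha$ and $|q_{j+1}-q_j|\le Cr_j^\alpha(r_j^2+\Delta^2)$.

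Take $q=q_J$, so that $\|q\|\le C$. At a point where $\Delta>\eta$, the estimate follows from the growth of $w$ and $q$. Otherwise, let $j\le J$ be the largest index with $r_j\ge\Delta$. Then $r_j\le C\Delta$, including when $j=J$, because $\Delta\ge\sqrt h$. Hence
\[ |w-q|\le2r_j^{2+\alpha}+C\sum_{i\ge j}r_i^\alpha r_j^2\le C\Delta^{2+\alpha}.\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-reg}]
Let $\nu_0\le\nu_1$ and $\tau\in(0,1/2]$. Until they are chosen, the constants $C$ do not depend on them. Let $z=(t,x)$ range over the points with $x\in O$, and $z'$ over those with $t'\ge t$. Put
\[ H_1=\sup_z\min_l\sup_{z'}\frac{|w-l|(z')}{(\Delta(z,z')/\rho(z))^2},\qquad H_2=\sup_z\min_{q\in\Po}\sup_{z'}\frac{|w-q|(z')}{(\Delta(z,z')/\rho(z))^{2+\alpha}}, \]
where $l$ is an affine function of the space variable. The minima exist, as distances to finite dimensional spaces. Both quantities are finite, by~\eqref{growth} and $\Delta\ge\sqrt h$. We shall bound $H=H_1+\sqrt{\nu_0}\,H_2$.

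Let $l_z$ attain the first minimum, and let $p_z$ be its slope. Maximizing $|l_z|$ over the ball of center $x$ and radius $s$ gives
\begin{equation}\label{slope}
|l_z(x)|+s|p_z|\le2\Lambda+2H_1s^2/\rho(z)^2\qquad(\sqrt h\le s\le1).
\end{equation}
Fix $z$, and put $\rho=\rho(z)$, $r=\tau\rho$ and $K=\Lambda+\tau^{2+\alpha}H$. We claim that some $q_z\in\Po$ satisfies
\begin{equation}\label{claim}
\text{\eqref{coef} and~\eqref{taylor}, with $r$ in place of $\rho$ and $K$ in place of $\Lambda$.}
\end{equation}
If $r\le\sqrt h$, take $q_z=0$. Indeed, we then have $\Delta\ge r$ and $|w(z')|\le\Lambda\Delta^2/h\le\Lambda(\Delta/r)^2$.

Suppose now that $r>\sqrt h$. Then $\rho=\min(1,\sqrt{T-t},\dist(x,O^c))$. On the cylinder
\[ Q=\{(t',x'):t\le t'\le t+r^2,\ |x'-x|<r\} \]
we have $t'<T$, $x'\in O$, $\rho(z')\ge\rho/2$ and $\Delta=\Delta(z,z')\le\rho$. Let $S$ be the frozen operator with
\[ \mu^a=\tilde\pi^a_{0,x},\qquad c^a=\ell^a(x)+f^a(x)\cdot p_z-\delta^a(x)l_z(x). \]
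For $z'\in Q$, put $\phi=w(t'+h,\cdot)$ and $e(y)=(\phi-l_{z'})(x'+\sqrt h\,y)$. The difference between $T_h^a\phi(x')$ and the term of index $a$ in $S\phi(x')$ is
\begin{equation}\label{three}
\big[T_h^al_{z'}(x')-l_{z'}(x')-hc^a\big]+\int e\,(\pi^a_{h,x'}-\pi^a_{0,x})+\int e\,(\pi^a_{0,x}-\mu^a).
\end{equation}

For the first term, \eqref{slope} gives $|l_z(x)|+\rho|p_z|\le2(\Lambda+H_1)$. On the ball of center $x'$ and radius $\Delta$, both $l_z$ and $l_{z'}$ are within $CH_1\Delta^2/\rho^2$ of $w(t',\cdot)$. Hence
\[ |p_z-p_{z'}|+|l_z(x)-l_{z'}(x')|\le C(\Lambda+H_1)\Delta/\rho^2 . \]
By~\eqref{affine} and (A$_\alpha$), the first term has modulus at most $C(\Lambda+H_1)h\Delta^\alpha/\rho^2$.

The second term satisfies the same bound, by~\eqref{kdiff} and $|e(y)|\le CH_1h(1+|y|^2)/\rho^2$.

In the third term, $\pi^a_{0,x}-\mu^a$ annihilates the polynomials of degree at most $2$. So we may replace $l_{z'}$ in the definition of $e$ by $q(t'+h,\cdot)$, where $q$ attains the second minimum at $z'$. By Lemma~\ref{lem-pos}, this term has modulus at most $C\sqrt{\nu_0}\,H_2(\sqrt h/\rho)^{2+\alpha}$.

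These bounds on~\eqref{three} are uniform in $a$. Together with~\eqref{resid}, they give
\[ |w(z')-S\phi(x')|\le C(\Lambda+H)\,h\Delta^\alpha\rho^{-2-\alpha}\le CK\frac h{r^2}\Big(\frac\Delta r\Big)^\alpha\qquad\text{on }Q . \]
Also, \eqref{slope} with $s=r\le\tau$ gives $r^2|c^a|\le C(\Lambda+\tau^3H_1)\le CK$. We can thus apply Lemma~\ref{lem-frozen} to $(s,y)\mapsto w(t+r^2s,x+ry)$, with step $h/r^2$ and constants $r^2c^a$. Scaling back, we obtain $q_z$ which satisfies the first bound in~\eqref{claim}, and $|w-q_z|\le CK(\Delta/r)^{2+\alpha}$ wherever $\Delta\le r$. Where $\Delta\ge r$, we have $|w|+|q_z|\le CK(\Delta/r)^2$ by~\eqref{growth}. This proves~\eqref{claim}.

Use $q_z$ in the definition of $H_2$, and its affine part at $z$ in the definition of $H_1$. By~\eqref{claim}, $H_1\le CK\tau^{-2}$ and $H_2\le CK\tau^{-2-\alpha}$. Therefore
\[ H\le C\tau^{-3}\Lambda+C(\tau^\alpha+\sqrt{\nu_0})H . \]
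Choose $\tau$ and $\nu_0$ so that the last coefficient is at most $1/2$. Then $H\le C\Lambda$, and~\eqref{claim} is the assertion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-minor}]
First let $x$ be any point of $O$, and put $z=(t,x)$, $\rho=\rho(z)$ and $q=q_z(t+h,\cdot)$. For $\xi$ near $x$,
\[ T_h^a\phi(\xi)=T_h^aq(\xi)+\int(\phi-q)(y)\,h^{-d/2}\pi^a_{h,\xi}\Big(\frac{y-\xi}{\sqrt h}\Big)dy . \]
Let $j\in\{1,2\}$. By (A), \eqref{coef} and the remark following~\eqref{affine}, $|D^j(T_h^aq-q)(x)|\le C\Lambda h/\rho^2$. The $j$th derivative of the kernel with respect to $\xi$ is bounded by $Ch^{-(d+j)/2}e^{-|y-\xi|^2/(Ch)}$. Hence $T_h^a\phi$ is $C^2$ on $O$, and~\eqref{taylor} gives
\begin{equation}\label{deriv}
|D^j(T_h^a\phi)(x)-D^jq_z(z)|\le C\Lambda h^{-j/2}(\sqrt h/\rho)^{2+\alpha}.
\end{equation}
Since $\rho\ge\sqrt h$, we deduce that $|D^j(T_h^a\phi)(x)|\le C\Lambda\rho^{-j}$. This also holds for $j=0$, by~\eqref{growth}.

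Now let $x\in O_h$. The ball $|y-x|\le\rho/2$ lies in $O$, and $\rho(t,y)\ge\rho/2$ on it. For $C_*$ large, Taylor's formula gives $g\le T_h^a\phi\le w(t,\cdot)$ on this ball. Outside it, again for $C_*$ large,
\[ g(y)\le C\Lambda\Big(1+\frac{|y-x|}\rho\Big)-\frac{C_*\Lambda}2\frac{|y-x|^2}{\rho^2}\le-\Lambda(1+|y-x|^2)\le w(t,y). \]
Finally, $q_z$ does not depend on the action. So, by~\eqref{deriv}, the gradients at $x$ of $T_h^{a'}\phi$ and $T_h^a\phi$ differ by at most $C\Lambda h^{-1/2}(\sqrt h/\rho)^{2+\alpha}$. Expanding $T_h^{a'}\phi$ around $x$ and taking the supremum over $a'$ gives~\eqref{gap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-main}]
Take $\alpha=\bar\alpha/2$. Lemma~\ref{lem-minor} with $w=v^h$ shows that the forms lie below $v^h(t,\cdot)$. For $y\in O_h$, we have $\sup_ag_t(y;a,y)=T_hv^h(t+h,\cdot)(y)=v^h(t,y)$. This proves (i).

For (ii), note that $T_h$ maps bounded functions to bounded lower semicontinuous functions. So $\Lambda_h=\max(1,\sup|v^h|)$ is finite, and Theorem~\ref{th-reg} applies with this constant. In~\eqref{kernel}, with $\phi=v^h(t+h,\cdot)$, replace $\pi^a_{h,x}$ by $\tilde\pi^a_{h,x}$. The new kernel is nonnegative and has mass at most $1$. To bound the change in the integral, subtract $q_z(t+h,\cdot)$ from $\phi$ and use~\eqref{taylor} and Lemma~\ref{lem-pos}. With $\rho_t=\min(1,\sqrt{T-t})$, we get
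\[ \|v^h(t,\cdot)\|_\infty\le\|v^h(t+h,\cdot)\|_\infty+Lh+C(\nu+\sqrt h)^{1/2}\Lambda_h(\sqrt h/\rho_t)^{2+\alpha}. \]
Moreover,
\begin{equation}\label{sum}
\sum_{t\in\T_h}(\sqrt h/\rho_t)^{2+\alpha}\le\sum_{n\ge1}n^{-1-\alpha/2}+Th^{\alpha/2}.
\end{equation}
After decreasing $\nu_0$ and taking $h_0$ small, we obtain $\Lambda_h\le1+\|\psi\|_\infty+LT+\Lambda_h/2$.
\end{proof}

Because Theorem~\ref{th-reg} tolerates a residual, the expansion can be propagated with finitely many forms. As in~\cite{AF16}, we attach the forms to sample points. The difference is that their curvature is prescribed, and no regression is done.

Assume (A) on $\R^d$, that $\psi$ is bounded, and that $P_h^a\ge0$. Averaging $P_h^a$ over $\pm\zeta$ gives $\Pi^a\ge h\delta^a\ge0$, so (B) holds with $\nu=0$. Fix $\alpha\in(0,\bar\alpha)$ and the constant $C_*$ of Lemma~\ref{lem-minor}. Put $\lambda_t=\|\psi\|_\infty+L(T-t)$ and $\Lambda=2(1+\lambda_0)$.

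\medskip\noindent\hrulefill
\begin{algorithm}\label{algo}\

\noindent\emph{Input:} A radius $R\ge2$, which defines $O=\{|x|<R\}$, $O_h$ and $\rho$; a precision $\omega>0$; and a set $\mathcal X\subset O_h$ of $N$ points such that each point of $O_h$ is within $\omega$ of $\mathcal X$.

\noindent\emph{Output:} A function $v^{h,N}$ on $(\T_h\cup\{T\})\times\R^d$.

\noindent$\bullet$ \emph{Initialization:} $v^{h,N}(T,\cdot)=\psi$.

\noindent$\bullet$ For $t=T-h,\dots,0$, with $\phi=v^{h,N}(t+h,\cdot)$:

(1) For each $x\in\mathcal X$, find $a\in\A$, $r_x\in\R$ and $p_x\in\R^d$ with
\[ T_h^a\phi(x)\ge T_h\phi(x)-\omega^2,\qquad|r_x-T_h^a\phi(x)|\le\omega^2,\qquad|p_x-D(T_h^a\phi)(x)|\le\omega . \]

(2) Put $\hat g_x(y)=r_x-2\omega^2+p_x\cdot(y-x)-\big(1+\frac{C_*\Lambda}{2\rho(t,x)^2}\big)|y-x|^2$.

(3) Put $v^{h,N}(t,\cdot)=\max\big(-\lambda_t,\max_{x\in\mathcal X}\hat g_x\big)$.
\end{algorithm}
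\noindent\hrulefill

\begin{theorem}\label{th-algo}
Assume (A) on $\R^d$, that $\psi$ is bounded, and that $P_h^a\ge0$ for all $a$. There are $c_0,C>0$, depending only on $d,k,L,\alpha,T,\|\psi\|_\infty$, such that if $\omega\le c_0h^{1/2+\alpha/4}$, then
\[ 0\le v^h(t,x)-v^{h,N}(t,x)\le C\big(\omega h^{-1/2}+e^{|x|-R}\big)\qquad(t\in\T_h,\ x\in\R^d). \]
\end{theorem}

\begin{proof}
Put $e_t=T_hv^{h,N}(t+h,\cdot)-v^{h,N}(t,\cdot)$. We show by backward induction that $|v^{h,N}(t,\cdot)|\le\lambda_t$, that $e_t\ge0$ on $\R^d$, and that $v^{h,N}$ satisfies~\eqref{resid} at time $t$.

Assume this at the later times. Since the weights are nonnegative, $|T_h\phi|\le\lambda_t$. Apply Lemma~\ref{lem-minor} to the function equal to $T_h\phi$ at time $t$ and to $v^{h,N}$ afterwards. If $g$ is the form of that lemma for the pair $(a,x)$ of step (1), then
\[ g(y)-4\omega^2-2|y-x|^2\le\hat g_x(y)\le g(y)\le T_h\phi(y). \]
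Thus $-\lambda_t\le v^{h,N}(t,\cdot)\le T_h\phi\le\lambda_t$, and $0\le e_t\le\Lambda$. This gives~\eqref{resid} on $O\setminus O_h$, where $\rho=\sqrt h$.

Let $y\in O_h$ and $c_0\le1/2$. There is $x\in\mathcal X$ with $|y-x|\le\omega\le\rho(t,x)/2$, and then $\rho(t,x)\ge\frac23\rho(t,y)$. By~\eqref{gap},
\begin{equation}\label{loss}
e_t(y)\le C\Lambda\Big[\frac\omega{\sqrt h}\Big(\frac{\sqrt h}{\rho(t,y)}\Big)^{2+\alpha}+\frac{\omega^2}{\rho(t,y)^2}\Big].
\end{equation}
This is at most $C(c_0+c_0^2)\Lambda(\sqrt h/\rho(t,y))^{2+\alpha}$, which closes the induction for $c_0$ small.

Let $E_t=v^h(t,\cdot)-v^{h,N}(t,\cdot)$. By monotonicity, $0\le E_t\le\Lambda$ and
\[ E_t(x)\le e_t(x)+\sup_a\int E_{t+h}(x+\sqrt h\,y)\pi^a_{h,x}(y)\,dy . \]
For $|y|\le R-1$ we have $\rho(t,y)=\rho_t$, so the right side of~\eqref{loss} is a number $\bar e_t$. By~\eqref{sum} and the bound on $\omega$,
\[ \sum_t\bar e_t\le C\omega h^{-1/2}+C\omega^2h^{-1}(1+\log(1/h))\le C\omega h^{-1/2}. \]
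Let $V(x)=\exp\sqrt{1+|x|^2}$. The kernels have mass at most $1$, first moment $O(\sqrt h)$ and Gaussian tails. So Taylor's formula gives $\int V(x+\sqrt h\,y)\pi^a_{h,x}(y)dy\le(1+Ch)V(x)$. For $|x|>R-1$, we have $E_t(x)\le\Lambda e^{1-R}V(x)$. Backward induction now yields
\[ E_t\le\sum_{s\ge t}\bar e_s+\Lambda e^{1-R+C(T-t)}V.\qedhere \]
\end{proof}

The points may be drawn at random. By a covering argument, $N$ independent uniform points of $O_h$ fail the input condition with probability at most $C(R/\omega)^d\exp(-N(\omega/R)^d/C)$. Given $\beta\in(0,1]$, take $\alpha<\min(\bar\alpha,4\beta)$, $\omega=h^{1/2+\beta}$ and $R=2+\log(1/h)$. Then, for small $h$,
\[ N=O\big(h^{-d(1/2+\beta)}\log^{d+1}(1/h)\big) \]
points give $v^h-v^{h,N}=O(h^\beta)$ on bounded sets, with probability at least $1-h$. The output therefore converges in probability to $v$ whenever $v^h$ converges to $v$; see~\cite{FTW,AF17} for sufficient conditions. The number $N$ is still exponential in $d$.

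The quantities $T_h^a\phi(x)$ and $\sqrt h\,D(T_h^a\phi)(x)$ are expectations of variables with bounded variance. If $\A$ is finite, Chebyshev's inequality shows that all instances of step (1) succeed, with any fixed probability less than one, with fresh Monte Carlo samples of size polynomial in $N,\#\A,1/h$ and $1/\omega$.

\section{Examples}\label{sec-ex}

We first return to the problems of~\cite{AF16}. Take the data of Theorem~\ref{th-af}, with $\sigma^m$ invertible, $\U$ bounded, and the critical constraint. Then (A) and (B) hold on every ball, with $\nu=0$. If $v^h/\chi$ is bounded, Theorem~\ref{th-main}(i), applied on larger and larger balls, writes $v^h(t,\cdot)$ as a supremum of concave quadratic forms on $\R^d$. The forms and their index set differ from those of Theorem~\ref{th-af}. Monotonicity, subhomogeneity and Lipschitz continuity are not needed.

The numerical test of~\cite{AF16} concerns two geometric Brownian motions with a controlled correlation $m\in\{-0.8,0.8\}$, and the reward $(x_1-x_2-K_1)^+-(x_1-x_2-K_2)^+$, with $K_1<K_2$. The volatility is not constant and the reward is not semiconvex, so Theorem~\ref{th-af} does not apply. With $\us^m=\sigma^m$ and $\uf^m=0$, the weights equal $1$ and $0\le v^h\le K_2-K_1$. Theorem~\ref{th-main}(i) gives an exact expansion on each compact subset of $(0,\infty)^2$, for small $h$. Its curvature is $O(1/(T-t))$ uniformly in $h$, and the reward need not be approximated.

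This order of curvature is optimal. Take $d=1$, no control, $\us=\sigma=1$, $\uf=f=\ell=\delta=0$ and $\psi=\sign$. Then $v^h(t,x)=\E\sign(x+\sqrt{T-t}\,\zeta)$, whose second derivative at $x=\sqrt{T-t}$ is a negative constant times $1/(T-t)$. Nor can (A) be weakened to Lipschitz continuity. With $\psi=0$ and $\ell=-\min(|x|,1)$, the function $v^h(T-h,\cdot)=h\ell$ has no quadratic minorant touching it at $0$.

The last example shows that the bounds in (A) cannot be allowed to depend on the action. Related explosions are known for explicit schemes with superlinear coefficients~\cite{HJK,LRS}. Here, all the structural assumptions of Theorem~\ref{th-af} hold, as does the critical constraint.

\begin{theorem}\label{th-div}
Let $d=2$, with one mode and $\U=\R$. Take
\[ f=(u,0),\quad\sigma=I,\quad\delta=0,\quad\ell=-u^2/2,\quad\psi(x)=|x_1|+x_1x_2-|x|^2, \]
so that $\psi$ is the maximum of two concave quadratic forms and $v$ is finite. Use the weights~\eqref{ftw} with $\uf=0$ and $\us=\epsilon I$, where $1/\sqrt2<\epsilon\le1$. Then, on any bounded set, $v^h(0,x)\ge\exp(2^{T/h})$ for all sufficiently small $h$.
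\end{theorem}

\begin{proof}
In this proof, the constants $c,C>0$ depend only on $\epsilon$ and $T$, and $h\le\min(1,T)/4$. Put $s=\epsilon\sqrt h$ and $\theta=\epsilon^{-2}-1\in[0,1)$, so that $\Pi\ge1-\theta>0$. Maximizing over $u$ gives
\[ T_h\phi=\mathsf K\phi+\frac h2(\partial_1\mathsf G\phi)^2,\qquad\mathsf G\phi=\E\,\phi(\cdot+s\zeta),\quad\mathsf K\phi=\E[\phi(\cdot+s\zeta)\Pi]. \]
Each $\phi_n=T_h^n\psi$ is a polynomial in $x_2$, whose coefficients are functions of $x_1$ of polynomial growth. The operators $\mathsf K$ and $\partial_1\mathsf G$ do not increase the degree in $x_2$.

We have $\partial_1\mathsf G\psi=x_2+e(x_1)$, with $e(x_1)=\E\sign(x_1+s\zeta_1)-2x_1$. So $\phi_1$ is the sum of $(h/2-1)x_2^2+(x_1+he(x_1))x_2$ and a function of $x_1$. With $y=x_1/s$, the coefficient of $x_2^2$ in $\phi_2$ is therefore
\[ \frac h2-1+\frac h2\Big(1-2h+\frac h{s\sqrt\pi}e^{-y^2/4}\Big)^2 . \]
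This is a constant plus a function $\beta_2(y)$ with $ch^{3/2}e^{-y^2/4}\le\beta_2\le Ce^{-y^2/4}$. It follows that, for $n\ge3$, $\phi_n$ has degree at most $2^{n-1}$ in $x_2$, and its coefficient of that degree is $\beta_n(x_1/s)$, where
\[ \beta_{n+1}=\frac1{2\epsilon^2}\big((\gamma*\beta_n)'\big)^2\qquad(n\ge2), \]
and $\gamma$ is now the one-dimensional Gaussian density. Since $|\gamma'|\le Ce^{-y^2/4}$, a bound $\beta_n\le Ae^{-y^2/4}$ implies $\beta_{n+1}\le CA^2e^{-y^2/4}$. Thus $0\le\beta_n\le e^{C2^n-y^2/4}$.

We next bound $m_n=\int\beta_n$ from below. Suppose that $m_n>0$, and put $X_n=1+2^{-n}\log^+(1/m_n)$. By the upper bound, at least half of the mass of $\beta_n$ lies in $[-R_n,R_n]$, where $R_n^2=C2^nX_n\ge1$. The function $U=\gamma*\beta_n$ has integral $m_n$, of which at least a quarter lies in $[-2R_n,2R_n]$. Hence
\[ \Big(\frac{m_n}{16R_n}\Big)^{3/2}\le\max U^{3/2}\le\frac32\int U^{1/2}|U'|\le\frac32\,m_n^{1/2}\|U'\|_{L^2}. \]
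So $m_{n+1}\ge cm_n^2/R_n^3>0$, and $X_{n+1}\le(1+Cn2^{-n})X_n$. Consequently $X_n\le CX_2\le C\log(1/h)$ for all $n\ge2$.

Now let $n=T/h-1$ and $j=2^{n-2}$. The operator $\mathsf K$ is positive, $T_h\ge\mathsf K$, $\mathsf K|x|^2=|x|^2+2h$ and $\psi\ge-2|x|^2$. Hence $\phi_n+2|x|^2+4T\ge0$. A nonnegative polynomial $p$ of degree $2j$ with leading coefficient $\beta$ equals $\beta|r|^2$ on $\R$, with $r$ a monic complex polynomial of degree $j$. Expanding $r(x_2+s\zeta_2)$ in Hermite polynomials gives $\E\,p(x_2+s\zeta_2)\ge\beta s^{2j}j!$. Applying this for each value of the first coordinate, we obtain
\begin{align*}
v^h(0,x)+2|x|^2+4T+4h&\ge(1-\theta)\,\mathsf G(\phi_n+2|\cdot|^2+4T)(x)\\
&\ge(1-\theta)\,s^{2j}j!\;\frac{m_n}2\,\gamma(R_n+|x_1|/s).
\end{align*}
The logarithm of the right side is at least $j\log j-Cj\log(1/h)-Cx_1^2/h$. Since $8j=2^{T/h}$, the factor $\log j$ is of order $1/h$, and the result follows.
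\end{proof}

In the linear quadratic case, the expansion is restored by truncating the control, as is done for quadratic backward equations~\cite{CR}. Take the data of Theorem~\ref{th-af}, with $\U=\R^p$, $\sigma^m$ invertible and the rewards bounded above. Choose $\uf^m=f^{m,0}$ and $d/(d+2)<\epsilon^2<1$. Then $P_h^a$ does not depend on $x$, and for small $h$ it is nonnegative when $|u|\le ch^{-1/2}$. Restrict the supremum in~\eqref{scheme} to these actions.

The resulting solution is bounded above, and the choice $u=0$ bounds it below by a quadratic function. Each $T_h^a$ is a positive average of affine changes of variable, plus $h\ell^a$. So if $\phi+\lambda|x|^2$ is convex, with $\lambda\ge0$, then $T_h^a\phi+((1+Ch)\lambda+Ch)|x|^2$ is convex. By induction, the truncated solution becomes convex after adding $C|x|^2$, with $C$ depending on the data but not on $h$ or $t$. It is therefore a supremum of quadratic forms with Hessian $-2CI$.

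\end{document}
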